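# Lipschitz Tallying Bandits: Time Invariance Removes the Exponential Cost of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Weighted Tallying Bandit (WTB), the loss of an action is an unknown function of an unknown weighted count of its plays over the last $m$ timesteps. Achieving small complete policy regret (CPR) can require a horizon exponential in $m$. The known remedy, Repeated Exposure Optimality, assumes that repeating one action is essentially optimal, and so it excludes fatigue. We show that, at any fixed accuracy, Lipschitz continuity of the losses is enough.

For $K$ actions and arbitrary unknown nonnegative weights, we obtain CPR at most $\epsilon T+C\,mK\log(mK)$ over horizon $T$. Here $C$ depends only on $\epsilon$ and a normalized Lipschitz constant $L$, and the dependence on $mK$ is optimal up to the logarithm.

We then allow each loss to depend on any number of tallies, with weights of any sign. Learning such a loss function takes exponentially many samples. Nevertheless, polynomially many suffice to predict the average loss of every action sequence. At all sufficiently large polynomial horizons, we prove that the minimax CPR is
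$$\Theta\Big(T\min\Big\{1,\ L\sqrt{\log m/\log T}\Big\}\Big).$$
Our guarantees are statistical; the algorithms are not computationally efficient.

## 1 Introduction

How well a person performs a task, or how much they enjoy a recommendation, depends on their recent exposure to it. A worker improves while warming up, tires if kept on for too long, and recovers after a rest. An algorithm that assigns work must therefore learn a schedule, without knowing how the effect of each exposure fades.

Malik, Igoe, Li and Singh [MILS23] introduced the Weighted Tallying Bandit (WTB) to model such memory effects. They showed that it is intractable in general, because the loss can single out one of exponentially many recent histories. They recovered tractability under Repeated Exposure Optimality (REO), which makes a constant schedule nearly optimal. They identified warm-up followed by fatigue as a key case left open. In that case the best schedule may be complicated, and it depends on the unknown weights.

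Our starting point is that consecutive histories are shifts of one another. An error in the weights can affect a constant fraction of the timesteps only if it has a large Fourier coefficient. There are exponentially many histories, but only about $m$ distinguishable frequencies. We turn this observation into the following results.

- For WTB with Lipschitz losses of any shape, we show that a horizon of order $mK\log(mK)$ suffices for any fixed per-step CPR. A horizon of order $mK$ is necessary even under REO.
- We extend the model to any number of signed tallies per action. We construct one explicit set of $m^{O(L^2/\epsilon^2)}$ histories, for fixed $L/\epsilon$ and large $m$, whose losses determine the average loss of every schedule to within $\epsilon$.
- We prove that the exponent $L^2/\epsilon^2$ is optimal. This determines the minimax CPR up to constants at polynomial horizons.
- We show that the exponent of $m$ must already grow with $1/\epsilon$ for one signed tally, or for two nonnegative tallies. The nearly linear horizon is thus special to the original WTB.

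## 2 Problem Formulation

### 2.1 Lipschitz Tallying Bandits

Let $\mathcal X$ be a set of $K\ge2$ actions, let $m\ge2$, and write $[m]=\{1,\dots,m\}$. For a finite binary sequence $u$, extended by zeros, let $|u|$ be its number of ones. Its *window* at time $t$ is
$$u^{(t)}=(u_t,u_{t-1},\dots,u_{t-m+1}).$$
Given actions $a_1,\dots,a_T$, let $y^{t,x}$ be the window at time $t$ of the sequence $\mathbb I(a_s=x)$. The window of the action just played lies in $\mathcal Y=\{1\}\times\{0,1\}^{m-1}$.

Each action $x$ has an unknown loss function $f_x:\{0,1\}^m\to[0,1]$. At timestep $t$ the player incurs loss $f_{a_t}(y^{t,a_t})$. It observes a fresh independent sample from a distribution on $[0,1]$ that has this mean and depends only on $(a_t,y^{t,a_t})$.

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $W$ with columns $W_1,\dots,W_m$, let $\|W\|_{2,1}=\sum_j\|W_j\|$.

**Definition 1 (Lipschitz tallying losses).** For $L\ge1$, the class $\mathcal F_L$ consists of the functions
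$$f(y)=h(Wy),$$
where $d\ge1$ is arbitrary, $W\in\mathbb R^{d\times m}$ has $\|W\|_{2,1}\le L$, and $h:\mathbb R^d\to[0,1]$ is $1$-Lipschitz. The subclass $\mathcal F_L^+$ requires $d=1$ and nonnegative weights, and we then write $f(y)=h(w^\top y)$. An instance belongs to a class if every $f_x$ does.

The player knows $m,K,T,L$, and does not know $d$, $W$ or $h$ for any action. Zero weights are allowed, so $m$ can be any upper bound on the memory, and different actions can have different memories.

The class $\mathcal F_L^+$ is the WTB of [MILS23] with Lipschitz losses. After rescaling, it contains every WTB with $\mathrm{Lip}(h_x)\|w_x\|_1\le L$ for all $x$. The weights need not decay, and the losses need not be monotone, unimodal or convex. The hard instance of [MILS23] has $L$ exponential in $m$.

The larger class $\mathcal F_L$ lets warm-up and fatigue have separate memory curves, as in the fitness–fatigue model of training [CBSB76]. More generally, it contains every Lipschitz readout of a linear system with memory $m$ that is driven by the plays of the action.

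### 2.2 Complete Policy Regret

Let $\mathrm{Loss}(a)=\sum_{t\le T}f_{a_t}(y^{t,a_t})$, with the windows computed from the sequence $a$ itself. If the player chooses $a$, its complete policy regret [ADT12, MLS22] is
$$\mathcal R^{\rm cp}=\mathrm{Loss}(a)-\min_{a'\in\mathcal X^T}\mathrm{Loss}(a').$$

One way to make this small would be to learn each $f_x$ on all windows. In $\mathcal F_1$ this takes exponentially many samples, by the argument of Doerr and Mayer [DM19]. Draw $w$ uniformly from $\{\pm1/m\}^m$ and let $f(y)=1-(|w^\top y|-1/8)_+$. For large $m$, some window has loss at most $3/4$. Yet any fixed window has loss $1$ except with probability $2e^{-m/128}$.

### 2.3 Policy Distance

CPR requires less than uniform accuracy, because a rarely visited window hardly affects the total loss.

**Definition 2 (Policy distance).** For loss functions $f,\bar f$, let
$$D(f,\bar f)=\sup_u\ \frac1{|u|}\sum_{t:\,u_t=1}\big|f(u^{(t)})-\bar f(u^{(t)})\big|,$$
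where $u$ ranges over all nonzero finite binary sequences.

Both of our algorithms explore, fit a model $(\bar f_x)_{x\in\mathcal X}$, and then *commit* to it. To commit is to compute a length $T$ sequence that is optimal for the model, and to follow it on the remaining timesteps. If the model is accurate in policy distance, this yields small CPR (Lemma 1). We are thus led to ask:

> *How long must a player explore in order to learn a Lipschitz tallying loss in policy distance, and hence to compete with every action sequence?*

## 3 Main Results

Section 3.1 treats the original WTB. Section 3.2 treats any number of signed tallies, and Section 3.3 gives the matching lower bound. Throughout, $\Theta_N=\{2\pi l/N:0\le l<N\}$ and $\mathrm i=\sqrt{-1}$.

### 3.1 A Nearly Linear Horizon for WTB

Our first algorithm plays each action at random, at various rates. It measures the mean loss and the response of the loss to each frequency. To handle large weights, it does so conditionally on the plays at any few lags.

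The statistics are defined by integers $n,r,N$.

- A *pattern* $\sigma$ is a set $S\subseteq[m]$ with $1\in S$ and $|S|\le n$, together with bits $(\sigma_j)_{j\in S}$ such that $\sigma_1=1$. We write $f_\sigma(y)$ for the value of $f$ after $y$ is overwritten by $\sigma$ on $S$.
- The set $\mathcal I$ consists of the intervals, including single points, with endpoints in $G=\{1/r,\dots,1-1/r\}$.
- The difference $\partial_jf(y)$ is the value of $f$ with $y_j$ set to $1$, minus its value with $y_j$ set to $0$.

For $I\in\mathcal I$, draw $p$ uniformly from $I$ and let $Y$ have independent Bernoulli$(p)$ coordinates. The *response statistics* of $f$ are
$$A_f(\sigma,I)=\mathbb E f_\sigma(Y),\qquad B_f(\sigma,I,\theta)=\sum_{j=1}^m e^{\mathrm ij\theta}\,\mathbb E\,\partial_jf_\sigma(Y)\quad(\theta\in\Theta_N).$$
A *trial* of $(x,I)$ draws $p$ uniformly from $I$ and lasts $4m$ timesteps. At each of them it independently plays $x$ with probability $p$, and a fixed other action otherwise.

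> **Algorithm 1: Random Exposure**
>
> **Require:** $m,K,T,L$, accuracy $\epsilon$, failure probability $\delta$.
>
> 1. Take $n,r,\eta$ from Lemma 4 with accuracy $\epsilon/6$. Set $N=\lceil m/\eta\rceil$.
> 2. For each $x\in\mathcal X$ and $I\in\mathcal I$, run $O_{L,\epsilon}(\log(mK/\delta))$ trials of $(x,I)$.
> 3. Estimate all response statistics by median of means, as specified in Appendix B.1.
> 4. For each $x$, choose $\bar f_x\in\mathcal F_L^+$ whose statistics are all within $\eta/2$ of the estimates (any element, if there is none).
> 5. Commit to $(\bar f_x)$.

**Theorem 1.** *For every $L\ge1$ and $\epsilon\in(0,1)$ there is a constant $C(L,\epsilon)$ with the following property. For all $m,K,T$ and $\delta\in(0,1)$, and on every instance in $\mathcal F_L^+$, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathcal R^{\rm cp}\le\epsilon T+C(L,\epsilon)\,mK\log(mK/\delta).$$

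The proof is in Appendix B. We comment on three features of the result.

**Comparison to REO.** Under exact REO, [MILS23] obtain $\widetilde O(\sqrt{KT}+mK)$ with an efficient algorithm. Their dependence on the accuracy is much better than ours. At any fixed accuracy, however, both results need a horizon of $\widetilde O(mK)$. Theorem 1 achieves this with no assumption on the optimal schedule.

**Why Random Play Suffices.** Random play visits only typical windows, while the optimal schedule may use very atypical ones. The link is that the influence of a lag, integrated over the rate $p$, is a Shapley value. By a theorem of Neyman [Ney82], these values are nearly proportional to the weights when the weights are small. Thus random play reveals the Fourier transform of the small weights, unless the loss is insensitive to them. The Fourier transform controls every schedule.

**Optimality.** Neither the factor $mK$ nor an exponential dependence on the accuracy can be avoided.

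**Proposition 1.** *For every (possibly randomized) algorithm, the following hold.*

*(a) If $2m\le T\le mK/4$, then $\mathbb E\,\mathcal R^{\rm cp}\ge T/8$ on some instance in $\mathcal F_1^+$ that also satisfies REO.*

*(b) If $2m\le T\le e^{m/128}/4$, then $\mathbb E\,\mathcal R^{\rm cp}\ge T/(64m^2)$ on some instance in $\mathcal F_1^+$.*

The proof is in Appendix D.1. Part (a) is a Lipschitz version of [MLS22, Proposition 1]. Part (b), with $m$ of order $\epsilon^{-1/2}$, forces $C(1,\epsilon)\ge\exp(\Omega(\epsilon^{-1/2}))$. It also rules out any bound $\mathrm{poly}(m,K)\,T^{1-c}$ with constant $c>0$. This is why we state our guarantees at fixed accuracy.

### 3.2 Any Number of Signed Tallies

With signed weights, the loss can be constant on everything that random play visits. We replace random play by a set of windows built from a few sinusoids.

Fix an integer $k\ge1$. Let $\Gamma$ be the set of multiples of $k^{-2}$ in $[-k,k]$, and let $\mathrm{clip}$ truncate each coordinate to $[0,1]$. A *program* is a list of vectors $b_1,b_2,\ldots\in[-1,1]^m$, in which each $b_s$ is one of the following:

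- a *tone*, $(\cos j\theta)_{j\in[m]}$ or $(\sin j\theta)_{j\in[m]}$, with $\theta\in\Theta_{8mk}$;
- a *gate*, $\mathrm{clip}\big(\sum_{l<s}\alpha_lb_l\big)$, with all $\alpha_l\in\Gamma$.

Fix a prime $P\in[mk,2mk]$. A *rounding* of $g\in[0,1]^m$ is a binary vector with coordinates
$$\mathbb I\big((\beta_1j+\beta_0\bmod P)<Pg_j\big),\qquad\text{for some }\beta_0,\beta_1\in\{0,\dots,P-1\}.$$
The *test set* $\mathcal E_k$ consists of all $y\in\mathcal Y$ within Hamming distance $k$ of a rounding of a gate in some program of length at most $k$. It depends only on $m$ and $k$.

**Proposition 2.** *There is an absolute constant $C$ such that $|\mathcal E_k|\le m^{Ck}(2k)^{Ck^2}$. For every $d$, every $W\in\mathbb R^{d\times m}$ and every finite binary sequence $u$,*
$$\sum_{t:\,u_t=1}\ \min_{y\in\mathcal E_k}\big\|Wu^{(t)}-Wy\big\|\le\frac{6\,\|W\|_{2,1}}{\sqrt k}\,|u|.$$

The proof is in Appendix C.2. A particular window may have tallies far from those of every test window. Proposition 2 says that no schedule can visit such windows often.

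> **Algorithm 2: Sinusoidal Exposure**
>
> **Require:** $m,K,T,L$, resolution $k$, failure probability $\delta$.
>
> 1. For each $x\in\mathcal X$ and $y\in\mathcal E_k$, repeat the following $\lceil\frac k2\log(2K|\mathcal E_k|/\delta)\rceil$ times. Use $m$ timesteps to give $x$ the window $y$, and record the last observation.
> 2. Let $\widehat f_x(y)$ be the mean of these observations.
> 3. For each $x$, choose $\bar f_x\in\mathcal F_L$ within $k^{-1/2}$ of $\widehat f_x$ on $\mathcal E_k$ (any element, if there is none).
> 4. Commit to $(\bar f_x)$.

**Theorem 2.** *There is an absolute constant $C$ such that, on every instance in $\mathcal F_L$, with probability at least $1-\delta$ Algorithm 2 satisfies*
$$\mathcal R^{\rm cp}\le\frac{38LT}{\sqrt k}+K\log(2K/\delta)\;m^{Ck}(2k)^{Ck^2}.$$

The proof is in Appendix C.1. The bound does not involve the number of tallies. For any fixed accuracy, the required horizon is polynomial in $m$ and nearly linear in $K$.

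### 3.3 The Optimal Exponent of the Memory

The exponent of $m$ in Theorem 2 grows as the accuracy improves, unlike the exponent in Theorem 1. This is necessary.

**Theorem 3.** *Let $k\le m^{1/4}/20$ be a positive integer, and let $4m\le T\le m^{k/800}/2$. For every (possibly randomized) algorithm, the following hold even with noiseless feedback.*

*(a) On some instance in $\mathcal F_L$, we have $\mathbb E\,\mathcal R^{\rm cp}\ge\frac T{1000}\min\{1,L/\sqrt k\}$.*

*(b) On some instance in $\mathcal F_1$ with $d=1$, we have $\mathbb E\,\mathcal R^{\rm cp}\ge T\,8^{-k}/(100\sqrt k)$.*

The proof is in Appendix D.2. By part (b), one signed tally already requires a horizon of $m^{\Omega(\log(1/\epsilon))}$ for per-step CPR $\epsilon$. A signed tally is a difference of two nonnegative tallies, so Theorem 1 extends to neither case. Part (a) matches Theorem 2.

**Corollary 1.** *There are absolute constants $C_0,m_0$ such that, for $m\ge m_0$, $K\ge2$, $L\ge1$ and $(mK)^{C_0}\le T\le m^{\log m/\log\log m}$,*
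$$\inf_{\text{algorithms}}\ \sup_{\text{instances in }\mathcal F_L}\mathbb E\,\mathcal R^{\rm cp}=\Theta\left(T\min\left\{1,\ L\sqrt{\frac{\log m}{\log T}}\right\}\right).$$

The proof is in Appendix E. Equivalently, for fixed $K$, $L$ and small $\epsilon$, the horizon needed for per-step CPR $\epsilon$ is $m^{\Theta(L^2/\epsilon^2)}$ as $m\to\infty$.

## 4 Related Work

**Tallying Settings.** The closest work is [MILS23]. For equal weights, Malik, Li and Singh [MLS22] obtain $\widetilde O(mK\sqrt T)$ CPR with arbitrary losses, and Awasthi et al. [ABGK22] study monotone losses. In both settings the player knows the tally. Lindner et al. [LHK21] allow improvement followed by decline, but their tallies never decay. For unknown general weights without REO, the only earlier guarantees we know treat each window as a separate unknown, and they are exponential in $m$.

**Other Models of Memory.** Habituation and satiation have been studied under parametric dynamics [MAK+20, LKLM21]. Linear and generalized linear bandits with memory [CLC23, ACH+26, LJ26] admit $\sqrt T$ policy regret, and Liu and Jia [LJ26] show that memory costs only an additive term there. Those results assume a known memory map and a known link. Here both are unknown.

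**Ridge Functions & System Identification.** Cohen et al. [CDD+12] use nonnegativity of the weights to recover $h(w^\top y)$ from queries in the solid cube. Doerr and Mayer [DM19] show that recovery is exponentially hard for signed weights. Recent single-index bandit algorithms estimate the direction from random contexts by Stein's identity [KLY+25, DBG26]. A linear filter followed by a nonlinearity is known as a Wiener system, and estimating its filter by cross-correlation goes back to Bussgang [Bus52]. Measuring filter error by its largest frequency response is standard in control; see [TBPR17].

**Proof Techniques.** Theorem 1 uses Neyman's renewal theorem [Ney82] and Owen's integral formula for the Shapley value [Owe72]. The first step of Proposition 2 is the energy argument of weak regularity [FK99, TTV09]. Including functions of the approximation itself among the tests is an idea from work on calibration [GHK+23]. To our knowledge, the combination of these ideas with time invariance to obtain a small universal set of binary test windows is new.

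## 5 Discussion

At any fixed accuracy, Lipschitz losses make the WTB learnable in a horizon nearly linear in $mK$, including when repetition causes fatigue. With any number of signed tallies the horizon remains polynomial, and its exponent is $\Theta(L^2/\epsilon^2)$.

Our results have limitations. The fitting and planning steps are not computationally efficient. We use Neyman's theorem qualitatively, so the constant in Theorem 1 is not explicit. The factor $(2k)^{Ck^2}$ in Proposition 2 is the reason that Corollary 1 stops at $T=m^{\log m/\log\log m}$, and we do not know whether it can be removed. Finally, for exactly one signed tally, we only know that the exponent of $m$ lies between order $\log(1/\epsilon)$ and order $1/\epsilon^2$.

## Appendix A: Two Basic Lemmas

**Lemma 1.** *Suppose the player explores for $T_0$ timesteps and commits to a model with $D(f_x,\bar f_x)\le\epsilon$ for all $x$. Then $\mathcal R^{\rm cp}\le T_0+m+2\epsilon T$.*

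*Proof.* We may assume $T_0<T$. If a sequence plays each $x$ exactly $T_x$ times, its true and modeled losses differ by at most $\sum_x\epsilon T_x=\epsilon T$. So the sequence $\bar a$ that is optimal for the model is within $2\epsilon T$ of the true optimum. From timestep $T_0+m$ onward, the player's actions and windows are those of $\bar a$. Each earlier timestep costs at most $1$. ∎

For a real matrix $R$ with columns $R_1,\dots,R_m$, write $\widehat R(\theta)=\sum_jR_je^{\mathrm ij\theta}$. We treat a weight vector as a matrix with one row.

**Lemma 2.** *For every $R$, every $N\ge1$ and every finite binary sequence $u$,*
$$\sum_{t:\,u_t=1}\|Ru^{(t)}\|\le|u|\left(\max_{\theta\in\Theta_N}\|\widehat R(\theta)\|+\frac{\pi m}N\|R\|_{2,1}\right).$$

*Proof.* The sequence $t\mapsto Ru^{(t)}$ is a convolution of $R$ with $u$. Parseval's identity gives
$$\sum_{t\in\mathbb Z}\|Ru^{(t)}\|^2\le|u|\sup_\theta\|\widehat R(\theta)\|^2.$$
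By Cauchy–Schwarz, the sum in the lemma is at most $|u|\sup_\theta\|\widehat R(\theta)\|$. Finally, $\widehat R$ is $m\|R\|_{2,1}$-Lipschitz, and every $\theta$ is within $\pi/N$ of $\Theta_N$ modulo $2\pi$. ∎

## Appendix B: Analysis of Algorithm 1

### B.1 Proof of Theorem 1

We need two lemmas. The first says that the response statistics are cheap to estimate. The second says that they determine the loss in policy distance.

**Lemma 3.** *There is a constant $V=V(L,n,r)$ such that, if $f_x\in\mathcal F_L^+$, one trial of $(x,I)$ yields unbiased estimates of every $A_{f_x}(\sigma,I)$ and $B_{f_x}(\sigma,I,\theta)$, each with second moment at most $V$. The estimates use only windows that lie inside the trial.*

**Lemma 4.** *For every $L\ge1$ and accuracy $\epsilon\in(0,1)$ there are $n,r,\eta$, not depending on $m$, with the following property. If $N\ge m/\eta$ and all response statistics of $f,\bar f\in\mathcal F_L^+$ differ by at most $\eta$, then $D(f,\bar f)\le3\epsilon$.*

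These are proved in Appendices B.2 and B.3.

There are at most $(2m)^n$ patterns. So the number of statistics, over all actions, is at most $Q=Kr^2(2m)^n(N+1)$. For each $(x,I)$, Algorithm 1 runs $\lceil8\log(2Q/\delta)\rceil$ groups of $\lceil64V/\eta^2\rceil$ trials. It averages the estimates within each group and takes the median across groups, separately for real and imaginary parts.

Estimates from different trials are independent. By Chebyshev's inequality, the real part of a group average is within $\eta/4$ of its mean with probability at least $3/4$, and so is the imaginary part. By Hoeffding's inequality, each median fails to be this accurate with probability at most $\delta/(2Q)$. Hence, with probability at least $1-\delta$, all estimates are within $\eta/2$ of the truth.

On this event $f_x$ is a valid choice in step 4, so the statistics of $f_x$ and $\bar f_x$ differ by at most $\eta$. Lemma 4, applied with accuracy $\epsilon/6$, gives $D(f_x,\bar f_x)\le\epsilon/2$. Exploration lasts at most
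$$4mKr^2\,\lceil64V/\eta^2\rceil\,\lceil8\log(2Q/\delta)\rceil=O_{L,\epsilon}\big(mK\log(mK/\delta)\big)$$
timesteps. Lemma 1 finishes the proof. ∎

### B.2 Proof of Lemma 3

Write $f_x(y)=f(y)=h(w^\top y)$. We condition on the rate $p$ throughout, and write $\mathbb E_p$ for expectation over a vector $Y$ of independent Bernoulli$(p)$ bits. Let $u,v\in\{0,1\}^{2m}$ indicate the plays of $x$ in the two halves of the trial. The index $t$ ranges over $m+1,\dots,2m$, so each window lies within its half.

Fix a pattern $\sigma$ on $S$, and let $\pi_\sigma\ge r^{-n}$ be the probability that $Y$ agrees with it. If $u^{(t)}$ agrees with $\sigma$, let $O_t$ be the observation at step $t$ of the first half, divided by $\pi_\sigma$. Otherwise let $O_t=0$. Since $\sigma_1=1$, only observations of $x$ are used. Define $O'_t$ in the same way from the second half, and set
$$Z_t=\frac1{p(1-p)}\sum_{j\notin S}e^{\mathrm ij\theta}(u_{t-j+1}-p).$$
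The estimates are
$$\widehat A=O_{2m},\qquad\widehat B=\frac1m\sum_t(O_t-O'_t)Z_t.$$

**Means.** We have $\mathbb EO_t=\mathbb E_pf_\sigma(Y)$. For $j\notin S$,
$$\mathbb E\big[O_t(u_{t-j+1}-p)\big]=p(1-p)\,\mathbb E_p\partial_jf_\sigma(Y).$$
Also $\mathbb E[O_t'Z_t]=0$ by independence. After averaging over $p$, both estimates are unbiased. Since $|\partial_jf_\sigma|\le w_j$, we have $|\mathbb E\widehat B|\le L$ for each $p$. Since $0\le\widehat A\le r^n$, it remains to bound the variance of $\widehat B$ for each $p$.

**Observation noise.** Let $F_t,F_t'$ be the conditional means of $O_t,O_t'$ given $u,v$. Given $u,v$, the errors $O_t-F_t$ and $O_t'-F_t'$ are independent, centered and bounded by $r^n$. Moreover $\mathbb E|Z_t|^2\le r^2m$. So these errors contribute at most $2r^{2n+2}$ to the variance.

**Randomness of the plays.** Let $X=\sum_t(F_t-F_t')Z_t$. We must show that $\mathrm{Var}\,X=O(m^2)$, where constants may depend on $L,n,r$. We use the Efron–Stein inequality: the variance is at most half the sum, over the $4m$ bits, of the mean squared change caused by resampling that bit.

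Changing $u_s$ changes $F_t$ by at most $\kappa_{t-s+1}$, where $\kappa_j=r^n(w_j+\mathbb I(j\in S))$ for $j\in[m]$, and $\kappa_j=0$ otherwise. The same holds for $v_s$ and $F'_t$. These bounds sum to at most $\kappa=r^n(L+n)$.

Resample $u_s$, and mark the new values with a star. Then
$$X-X^*=\sum_t(F_t-F_t^*)Z_t^*+(u_s-u_s^*)\sum_t\gamma_t(F_t-F_t'),$$
where the $\gamma_t$ are deterministic and $|\gamma_t|\le r^2$.

By Minkowski's inequality, the first sum has $L^2$ norm at most $\kappa r\sqrt m$. The sum $\sum_t\gamma_t(F_t-F_t')$ has mean zero, and any one bit changes it by at most $r^2\kappa$. By Efron–Stein, its second moment is at most $2mr^4\kappa^2$. Hence $\mathbb E|X-X^*|^2=O(m)$.

Resampling $v_s$ produces only a sum of the first kind, so the same bound holds. A second application of Efron–Stein gives $\mathrm{Var}\,X=O(m^2)$. ∎

### B.3 Proof of Lemma 4

We use the following consequence of Neyman's theorem, proved in Appendix B.4.

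**Lemma 5.** *For all $L,\eta>0$ there is $\rho>0$ with the following property. Let $\lambda$ be a probability vector with entries at most $\rho$, let $H:[0,1]\to\mathbb R$ be $L$-Lipschitz, and let $F(y)=H(\lambda^\top y)$. Then for all $0\le p_0<p_1\le1$,*
$$\sum_j\left|\int_{p_0}^{p_1}\mathbb E_p\partial_jF(Y)\,dp-\lambda_j\big(H(p_1)-H(p_0)\big)\right|\le\eta.$$

Set $r=\lceil4L/\epsilon\rceil$ and $\eta=\epsilon^2/(14L)$, and take $\rho$ from Lemma 5. Set
$$\tau=\min\{\eta^2/L,\ \epsilon\rho/2\},\qquad n=1+\lceil2L/\tau\rceil.$$
Write $f(y)=h(w^\top y)$ and $\bar f(y)=\bar h(\bar w^\top y)$. Let
$$S=\{1\}\cup\{j:\max(w_j,\bar w_j)>\tau\},$$
so that $|S|\le n$. All patterns below are on this set $S$. Let $\ell=\sum_{j\notin S}w_j$ and
$$H_\sigma(q)=h\Big(\sum_{j\in S}w_j\sigma_j+\ell q\Big),\qquad q\in[0,1].$$
This function is $\ell$-Lipschitz, and $\ell\le L$. If $y$ agrees with $\sigma$, then $f(y)\in H_\sigma([0,1])$. Define $\bar\ell$ and $\bar H_\sigma$ in the same way from $\bar f$.

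**Step 1: the profiles agree.** At any fixed rate, $\sum_{j\notin S}w_jY_j$ has standard deviation at most $\sqrt{\tau L}/2\le\eta/2$. So $|A_f(\sigma,\{q\})-H_\sigma(q)|\le\eta/2$ for $q\in G$, and likewise for $\bar f$. Every point of $[0,1]$ is within $1/r$ of $G$. Therefore
$$|H_\sigma-\bar H_\sigma|\le2\eta\ \text{ on }G,\qquad|H_\sigma-\bar H_\sigma|\le2\eta+2L/r\le\epsilon\ \text{ on }[0,1].\tag{1}$$

**Step 2: the case of flat profiles.** Suppose $|H_\sigma(p_1)-H_\sigma(p_0)|\le\epsilon$ for all $\sigma$ and all $p_0,p_1\in G$. Then each $H_\sigma$ varies by at most $3\epsilon/2$ on $[0,1]$. By (1), $|f-\bar f|\le3\epsilon$ on all of $\mathcal Y$, and we are done.

**Step 3: otherwise, the Fourier transforms agree.** Choose $\sigma$ and $p_0<p_1$ in $G$ such that $\Delta=H_\sigma(p_1)-H_\sigma(p_0)$ has $|\Delta|>\epsilon$. By (1), the corresponding increment $\bar\Delta$ of $\bar H_\sigma$ satisfies $|\Delta-\bar\Delta|\le4\eta\le\epsilon/2$. It follows that $\ell,\bar\ell\ge\epsilon/2$.

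Define the probability vectors
$$\lambda_j=\frac{w_j\,\mathbb I(j\notin S)}{\ell},\qquad\mu_j=\frac{\bar w_j\,\mathbb I(j\notin S)}{\bar\ell}.$$
Their entries are at most $2\tau/\epsilon\le\rho$. We have $f_\sigma(y)=H_\sigma(\lambda^\top y)$ and $\bar f_\sigma(y)=\bar H_\sigma(\mu^\top y)$. With $I=[p_0,p_1]$, Lemma 5 gives
$$\big|(p_1-p_0)B_f(\sigma,I,\theta)-\Delta\widehat\lambda(\theta)\big|\le\eta,\qquad\big|(p_1-p_0)B_{\bar f}(\sigma,I,\theta)-\bar\Delta\widehat\mu(\theta)\big|\le\eta.$$
Since $|\widehat\mu|\le1$, for every $\theta\in\Theta_N$ we obtain
$$|\Delta|\,\big|\widehat\lambda(\theta)-\widehat\mu(\theta)\big|\le\big|\Delta\widehat\lambda(\theta)-\bar\Delta\widehat\mu(\theta)\big|+|\Delta-\bar\Delta|\le7\eta.$$
Lemma 2 now shows that, for every $u$,
$$\sum_{t:\,u_t=1}\big|(\lambda-\mu)^\top u^{(t)}\big|\le\Big(\frac{7\eta}\epsilon+2\pi\eta\Big)|u|\le\frac\epsilon L|u|.$$
The vectors $\lambda,\mu$ do not depend on the pattern. So (1) gives $|f(y)-\bar f(y)|\le\epsilon+L|(\lambda-\mu)^\top y|$ for every $y\in\mathcal Y$. Hence $D(f,\bar f)\le2\epsilon$. ∎

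### B.4 Proof of Lemma 5

We quote the main theorem of [Ney82].

**Theorem (Neyman).** *For every $\gamma>0$ there are $\rho_\gamma,C_\gamma>0$ such that the following holds. Let $\lambda$ be a finite probability vector with $\|\lambda\|_\infty<\rho_\gamma$. Order its indices uniformly at random, and let $P_j(q)$ be the probability that $j$ is the first index at which the accumulated weight exceeds $q$. If $C_\gamma\|\lambda\|_\infty<q<1-C_\gamma\|\lambda\|_\infty$, then $\sum_j|P_j(q)-\lambda_j|<\gamma$.*

Indices with $\lambda_j=0$ contribute nothing, so we discard them. Let $U_j$ be independent and uniform on $[0,1]$, and define
$$M(p)=\sum_j\lambda_j\mathbb I(U_j\le p),\qquad J_j=\big[M(U_j)-\lambda_j,\ M(U_j)\big).$$
Almost surely the intervals $J_j$ partition $[0,1)$, and those with $p_0<U_j\le p_1$ partition $[M(p_0),M(p_1))$. Also $\Pr(q\in J_j)=P_j(q)$.

Given $U_j=p$, the bits $\mathbb I(U_l\le p)$ for $l\ne j$ are independent Bernoulli$(p)$. Since $H$ is absolutely continuous,
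$$\int_{p_0}^{p_1}\mathbb E_p\partial_jF(Y)\,dp=\mathbb E\Big[\mathbb I(p_0<U_j\le p_1)\int_{J_j}H'\Big]=\mathbb E\int_{J_j\cap[M(p_0),M(p_1))}H'.$$
Replace $[M(p_0),M(p_1))$ by $[p_0,p_1)$. Because the $J_j$ are disjoint, the total absolute error over all $j$ is at most
$$L\big(\mathbb E|M(p_0)-p_0|+\mathbb E|M(p_1)-p_1|\big)\le L\sqrt\rho.$$
After the replacement, the $j$th term is $\int_{p_0}^{p_1}H'(q)P_j(q)\,dq$. So for $\rho<\rho_\gamma$, the sum in the lemma is at most
$$L\sqrt\rho+L\int_0^1\sum_j|P_j(q)-\lambda_j|\,dq\le L\big(\sqrt\rho+\gamma+4C_\gamma\rho\big).$$
Here we bounded the integrand by $2$ near the endpoints. Take $\gamma=\eta/(2L)$, and then take $\rho$ small enough. ∎

## Appendix C: Analysis of Algorithm 2

### C.1 Proof of Theorem 2

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat f_x-f_x|\le k^{-1/2}$ on $\mathcal E_k$ for all $x$. On this event $f_x$ is a valid choice in step 3, so $|f_x-\bar f_x|\le2k^{-1/2}$ on $\mathcal E_k$.

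Fix $x$. Stack the weight matrices of $f_x$ and $\bar f_x$ into one matrix $W$, which has $\|W\|_{2,1}\le2L$. The difference $f_x(y)-\bar f_x(y)$ is a $\sqrt2$-Lipschitz function of $Wy$. So for every $y\in\mathcal Y$,
$$|f_x(y)-\bar f_x(y)|\le\frac2{\sqrt k}+\sqrt2\min_{y'\in\mathcal E_k}\|Wy-Wy'\|.$$
Proposition 2 gives
$$D(f_x,\bar f_x)\le\frac{2+12\sqrt2L}{\sqrt k}\le\frac{19L}{\sqrt k}.$$
Exploration lasts $mK|\mathcal E_k|\lceil\frac k2\log(2K|\mathcal E_k|/\delta)\rceil$ timesteps. The size bound in Proposition 2 and Lemma 1 finish the proof. ∎

### C.2 Proof of Proposition 2

**Size.** In a program of length at most $k$, each entry has at most $16mk+(3k^3)^k$ possibilities. Each gate has at most $(2mk)^2$ roundings, and a Hamming ball of radius $k$ has at most $(m+1)^k$ points. Thus
$$|\mathcal E_k|\le k\big(16mk+(3k^3)^k\big)^k(2mk)^2(m+1)^k\le m^{Ck}(2k)^{Ck^2}.$$

**Setup.** By scaling, we may assume $\|W\|_{2,1}=1$. Let $S=\{1\}\cup\{j:\|W_j\|>1/k\}$, so that $|S|\le k$. Put $\nu_j=\|W_j\|$ for $j\notin S$ and $\nu_j=0$ for $j\in S$. Then $\sum_j\nu_j\le1$ and $\max_j\nu_j\le1/k$.

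For a list $\psi=(\psi_1,\dots,\psi_m)$ of vectors in $\mathbb R^d$, let $[\psi]$ be the matrix with columns $\nu_j\psi_j$. Define the energy $\mathcal N(\psi)=\sum_j\nu_j\|\psi_j\|^2$. By Cauchy–Schwarz,
$$\|[\psi]\|_{2,1}\le\sqrt{\mathcal N(\psi)}.$$
Let $\phi_j=W_j/\nu_j$ when $\nu_j>0$, and $\phi_j=0$ otherwise. Then $\mathcal N(\phi)\le1$, and $[\phi]$ is $W$ with the columns in $S$ set to zero.

**Step 1: decomposing the weights.** Start with the empty program and the residual $\rho=\phi$. Suppose that some tone or gate $b$ can be appended to the current program and has $\|[\rho]b\|^2>1/k$. Append it as $b_s$, set $c_s=[\rho]b_s$, and replace each $\rho_j$ by $\rho_j-b_{s,j}c_s$. The energy of the residual changes by
$$-2\|c_s\|^2+\|c_s\|^2\sum_j\nu_jb_{s,j}^2\le-\|c_s\|^2<-1/k.$$
So the process stops after $n\le k-1$ steps, and every $\|c_s\|\le1$. We obtain
$$\phi=\psi+\rho,\qquad\psi_j=\sum_{s\le n}b_{s,j}c_s,\qquad\|[\rho]\|_{2,1}\le1,\qquad\|[\psi]\|_{2,1}\le2.$$
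The stopping rule guarantees that
$$\|[\rho]b\|\le k^{-1/2}\quad\text{for every tone }b\text{ and every gate }b\text{ over }b_1,\dots,b_n.\tag{2}$$

**Step 2: the residual is small along every schedule.** Applying (2) to the cosine and the sine gives $\|\widehat{[\rho]}(\theta)\|\le\sqrt{2/k}$ for $\theta\in\Theta_{8mk}$. By Lemma 2,
$$\sum_{t:\,u_t=1}\|[\rho]u^{(t)}\|\le\Big(\sqrt{\frac2k}+\frac\pi{8k}\Big)|u|\le\frac{2|u|}{\sqrt k}.\tag{3}$$

**Step 3: replacing a window by a gate.** Fix $y\in\mathcal Y$. Let $g^*$ minimize
$$J(g)=k\,\|[\psi](y-g)\|^2+\sum_j\nu_jg_j^2$$
over $g\in[0,1]^m$, and put $z=[\psi](y-g^*)$. Since $J(g^*)\le J(y)\le1$, we have $\|z\|\le k^{-1/2}$.

The $j$th partial derivative of $J$ at $g^*$ is $2\nu_j(g_j^*-k\langle\psi_j,z\rangle)$. Whenever $\nu_j>0$, optimality over $[0,1]$ therefore gives
$$g_j^*=\mathrm{clip}\big(k\langle\psi_j,z\rangle\big)=\mathrm{clip}\Big(\sum_{s\le n}\alpha_sb_{s,j}\Big),\qquad\alpha_s=k\langle c_s,z\rangle.$$
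Each $|\alpha_s|\le\sqrt k$. Round each $\alpha_s$ to the nearest element of $\Gamma$. This produces a gate $g$ over $b_1,\dots,b_n$, with $|g_j-g_j^*|\le1/(2k)$ whenever $\nu_j>0$. Hence
$$\|[\psi](y-g)\|\le k^{-1/2}+k^{-1}\le2k^{-1/2}.$$
Because $g$ is a gate, (2) applies to it. We conclude that
$$\|[\phi](y-g)\|\le\|[\psi](y-g)\|+\|[\rho]g\|+\|[\rho]y\|\le\frac3{\sqrt k}+\|[\rho]y\|.\tag{4}$$

**Step 4: rounding the gate.** Let $Y$ be the rounding of $g$ with uniformly random $\beta_0,\beta_1$. The residues $\beta_1j+\beta_0$ for $j\in[m]$ are uniform and pairwise independent modulo $P$. So the $Y_j$ are pairwise independent, with $|\mathbb EY_j-g_j|\le1/P$. It follows that
$$\mathbb E\|[\phi](Y-g)\|^2\le\frac14\sum_j\nu_j^2+\frac1{P^2}\le\frac1k.$$
Fix a rounding $Y$ with $\|[\phi](Y-g)\|\le k^{-1/2}$. Let $y'$ agree with $y$ on $S$ and with $Y$ elsewhere. The program $b_1,\dots,b_n,g$ has length at most $k$, and $|S|\le k$, so $y'\in\mathcal E_k$. By (4),
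$$\|Wy-Wy'\|=\|[\phi](y-Y)\|\le\frac4{\sqrt k}+\|[\rho]y\|.$$
The residual $\rho$ does not depend on $y$. Summing over the windows $y=u^{(t)}$ with $u_t=1$ and using (3) proves the proposition. ∎

## Appendix D: Proofs of the Lower Bounds

All instances here have noiseless feedback. Any action whose loss we do not specify has constant loss $1$. Each $h$ is clipped to $[0,1]$ outside the attainable range of tallies. We use the usual needle-in-a-haystack argument in the following form.

**Lemma 6.** *Consider a random instance such that, for each fixed sequence in $\mathcal X^T$, with probability at least $1/2$ all losses of that sequence equal $1$. Suppose that every realization admits a sequence of total loss at most $T-\Lambda$. Then every algorithm has $\mathbb E\,\mathcal R^{\rm cp}\ge\Lambda/2$ on some realization.*

*Proof.* Fix the algorithm's random seed, and let $a$ be the sequence it plays when all observations equal $1$. With probability at least $1/2$ over the instance, all losses of $a$ equal $1$. The algorithm then plays $a$ and has CPR at least $\Lambda$. CPR is never negative, so averaging over the seed and the instance proves the claim. ∎

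### D.1 Proof of Proposition 1

**Part (a).** Give a uniformly random action $x^\star$ the loss $1-(|y|/m-1/2)_+$. The smallest possible loss is attained by repeating $x^\star$, so REO holds. A loss below $1$ requires more than $m/2$ plays of $x^\star$. A fixed sequence plays at most $2T/m\le K/2$ actions that often. Always playing $x^\star$ saves at least $(T-m)/2\ge T/4$. Apply Lemma 6.

**Part (b).** The hypothesis forces $m\ge9$. Draw independent uniform signs $\zeta_j$, and give one action
$$w_j=\frac{1+\zeta_j/m}{2m},\qquad h(z)=1-\frac1{2m}\Big(\mathrm{dist}(2mz,\mathbb Z)-\frac18\Big)_+.$$
This loss lies in $\mathcal F_1^+$, and $2m\,w^\top y=|y|+\zeta^\top y/m$. A loss below $1$ requires $|\zeta^\top y|>m/8$. For a fixed $y$ this has probability at most $2e^{-m/128}$, by Hoeffding's inequality. A union bound over $T$ timesteps gives probability at most $1/2$.

At least $(m-1)/2$ of the lags $2,\dots,m$ share a sign. Start from $y=(1,0,\dots,0)$ and switch these lags on one at a time. Then $|\zeta^\top y|$ moves in unit steps from $1$ to at least $(m-3)/2$, so at some point it equals $\lceil m/4\rceil$. That window saves at least $1/(16m)$, and it can be produced $\lfloor T/m\rfloor\ge T/(2m)$ times. Apply Lemma 6. ∎

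### D.2 Proof of Theorem 3

The hard instances reward a player who excites many hidden frequencies at once. For $y\in\{0,1\}^m$ and a $k$-element set $\Xi\subseteq\mathbb Z_m$, define
$$\widetilde y(\xi)=\frac1m\sum_{j=1}^my_je^{2\pi\mathrm i\xi j/m},\qquad\Phi_\Xi(y)=\frac1{\sqrt k}\sum_{\xi\in\Xi}|\widetilde y(\xi)|.$$
The score $\Phi_\Xi$ is invariant under cyclic shifts of $y$. By Cauchy–Schwarz and Parseval,
$$\Phi_\Xi(y)^2\le\sum_{\xi\in\mathbb Z_m}|\widetilde y(\xi)|^2=|y|/m\le1.\tag{5}$$

**Lemma 7.** *Let $k\le m^{1/4}/20$.*

*(i) For fixed $y$ and uniformly random $\Xi$, we have $\Pr(\Phi_\Xi(y)>1/10)\le m^{-k/800}$.*

*(ii) For every $\Xi$ there is $y^\star\in\{0,1\}^m$ with $\Phi_\Xi(y^\star)\ge1/5$.*

The proof is in Appendix D.3.

Draw $\Xi$ uniformly, and take $y^\star$ from (ii). Write $\chi(s)=\min\{(s-1/10)_+,1/10\}$. In both parts, the comparator is the $m$-periodic sequence of actions $x_1,x_2$ in which $x_1$ has window $y^\star$ at time $m$. From then on, the windows of $x_1$ run through the cyclic shifts of $y^\star$. Since $T\ge4m$, they do so for at least $T/(2m)$ full periods.

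**Part (a).** Let $\mu=\min\{1,L/\sqrt k\}$, and give $x_1$ the loss
$$f(y)=1-\mu\,\chi(\Phi_\Xi(y)).$$
To see that $f\in\mathcal F_L$, let $Wy=(L/\sqrt k)(\widetilde y(\xi))_{\xi\in\Xi}\in\mathbb C^k=\mathbb R^{2k}$. Every column of $W$ has norm $L/m$, and $\Phi_\Xi(y)$ is a $(\sqrt k/L)$-Lipschitz function of $Wy$.

By (i), a fixed sequence sees a loss below $1$ with probability at most $Tm^{-k/800}\le1/2$. By (5), the comparator plays $x_1$ at least $m/25$ times per period, and each such play from time $m$ onward saves $\mu/10$. It therefore saves at least $\mu T/500$. Apply Lemma 6.

**Part (b).** Choose phases $\omega_\xi$ with $e^{\mathrm i\omega_\xi}\widetilde{y^\star}(\xi)=|\widetilde{y^\star}(\xi)|$, and define
$$w_j=\frac1{mk}\sum_{\xi\in\Xi}\cos\Big(\frac{2\pi\xi j}m+\omega_\xi\Big),\qquad f(y)=1-\frac1{\sqrt k}\,\chi\big(\sqrt k\,w^\top y\big).$$
Give $x_1$ the loss $f(y)$, and give $x_2$ the loss $f(\vec1-y)$. Since $\|w\|_1\le1$, both lie in $\mathcal F_1$ with $d=1$. Since $\sqrt k\,w^\top y\le\Phi_\Xi(y)$ for all $y$, a fixed sequence again sees a loss below $1$ with probability at most $1/2$.

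From time $m$ onward, the comparator's loss is $f$ at the current cyclic shift of $y^\star$, whichever action it plays. A shift by $\tau$ multiplies $\widetilde{y^\star}(\xi)$ by $e^{2\pi\mathrm i\xi\tau/m}$. Call $\tau\in\mathbb Z_m$ *good* if $\xi\tau/m$ is within $1/8$ of an integer for all $\xi\in\Xi$.

At least $m8^{-k}$ shifts are good. Indeed, divide $(\mathbb R/\mathbb Z)^k$ into $8^k$ equal cubes. Some cube contains $(\xi\tau/m)_{\xi\in\Xi}$ for at least $m8^{-k}$ values of $\tau$, and their differences from any one of them are good.

At a good shift, $\sqrt k\,w^\top y\ge\cos(\pi/4)/5>0.14$, so the saving is at least $1/(25\sqrt k)$. The total saving is at least $T8^{-k}/(50\sqrt k)$. Apply Lemma 6. ∎

### D.3 Proof of Lemma 7

**Part (i).** Let $U=\{\xi:|\widetilde y(\xi)|>1/(20\sqrt k)\}$. By (5), $|U|\le400k$. Bounding the frequencies in $U$ by Cauchy–Schwarz gives
$$\Phi_\Xi(y)\le\frac1{20}+\sqrt{\frac{|\Xi\cap U|}k}.$$
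So a score above $1/10$ requires $|\Xi\cap U|\ge l$, where $l=\lceil k/400\rceil$. The probability of this is at most
$$\binom{|U|}l\Big(\frac km\Big)^l\le\Big(\frac{400k^2}m\Big)^l\le m^{-l/2}\le m^{-k/800}.$$

**Part (ii).** Draw independent uniform phases $\omega_\xi$, and let $G_j=\sum_{\xi\in\Xi}\cos(2\pi\xi j/m+\omega_\xi)$. Each $G_j$ is symmetric, with $\mathbb EG_j^2=k/2$ and $\mathbb EG_j^4\le3(k/2)^2$. By Hölder's inequality,
$$\mathbb E(G_j)_+=\frac12\mathbb E|G_j|\ge\frac{(\mathbb EG_j^2)^{3/2}}{2(\mathbb EG_j^4)^{1/2}}\ge\sqrt{\frac k{24}}\ge\frac{\sqrt k}5.$$
Fix phases for which $\frac1m\sum_j(G_j)_+\ge\sqrt k/5$, and set $y_j^\star=\mathbb I(G_j>0)$. Then
$$\frac{\sqrt k}5\le\frac1m\sum_jy_j^\star G_j=\sum_{\xi\in\Xi}\mathrm{Re}\big(e^{\mathrm i\omega_\xi}\widetilde{y^\star}(\xi)\big)\le\sqrt k\,\Phi_\Xi(y^\star).\qquad∎$$

## Appendix E: Proof of Corollary 1

Let $\beta=\log T/\log m$, so that $C_0\le\beta\le\log m/\log\log m$.

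For the upper bound, let $C\ge1$ be the constant of Theorem 2 and take $C_0=8C$. Run Algorithm 2 with $\delta=1/T$ and $k=\lfloor\beta/(8C)\rfloor$. Then $k\ge\beta/(16C)$, and $k\log(2k)\le\log m$ for large $m$. Hence
$$m^{Ck}(2k)^{Ck^2}\le m^{2Ck}\le T^{1/4}.$$
Since $K\le T^{1/8}$, Theorem 2 gives
$$\mathbb E\,\mathcal R^{\rm cp}=O\big(LT/\sqrt\beta+\sqrt T\big)=O\big(LT/\sqrt\beta\big).$$
The CPR is also at most $T$.

For the lower bound, take $k=\lceil800\log(2T)/\log m\rceil=O(\beta)$. For large $m$ we have $k\le m^{1/4}/20$ and $4m\le T\le m^{k/800}/2$. Theorem 3(a) gives $\mathbb E\,\mathcal R^{\rm cp}=\Omega(T\min\{1,L/\sqrt\beta\})$. ∎
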